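\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newtheorem{fact}{Fact}

\begin{document}
\title{A Short Proof of the Evolutionary Equilibrium for Block Size with Two Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Evolutionary Equilibrium for Block Size: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In a proof-of-work blockchain, a larger block earns more fees but takes longer to propagate. Chen, Cheng, Xu and Cao modeled this trade-off as an evolutionary game in which a mining pool either uses the default block size or picks a smaller one. Their main theorem gives the evolutionarily stable states (ESS) for two pools when fees and delays are linear in the size, the weaker pool never has the larger block, and the unconstrained optimal size of the stronger pool is nonnegative and below the default. We give a shorter proof of this theorem in the same model. One substitution into the marginal payoff of the weaker pool replaces the differentiation of an implicit best response, and a standard dominance argument replaces the Jacobian analysis. The proof does not need the bound on propagation time used in the original argument. It also merges the four parameter cases of the theorem into one explicit threshold. Off this threshold, the ESS is unique and attracts every interior trajectory.

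\keywords{Blockchain \and Block size \and Evolutionary game \and Replicator dynamics.}
\end{abstract}

\section{Introduction}

Bitcoin \cite{SN08} records payments in a chain of blocks whose size is capped by the protocol. Under proof-of-work (PoW), mining pools race to append the next block, and the winner collects a fixed subsidy together with the fees of the transactions it has included. Each additional transaction raises the prize. It also delays the block on its way through the network, which gives a rival more time to win. The size of a block is therefore a strategic choice.

Several game models address this choice. Rizun \cite{PR15} studied the fee market created by the risk of losing a block. Houy \cite{HN16} formulated the mining race as a game and found its Nash equilibria for two miners. Jiang and Wu \cite{JW19} studied a game on the block size, from which the payoffs used below are taken, and Fabi \cite{MF24} analyzed how the equilibrium block capacity depends on latency. On the dynamic side, Liu et al.\ \cite{LWNZW18} applied replicator dynamics to the selection of a pool by individual miners. The closest work is that of Chen, Cheng, Xu and Cao \cite{CCXC21}, who let each pool learn whether or not to follow the default size. Their main result \cite[Theorem 2]{CCXC21} determines the stable states for two pools when the unconstrained optimal size of the stronger pool is nonnegative and below the default. Their proof, the only one we know, computes the Jacobian at four fixed points and then finds the sign of a payoff difference in three separate cases. For this it differentiates the implicit best response of the weaker pool, proves two auxiliary functions monotone, and uses the premise that propagation takes no longer than the mean block interval.

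In this work, we reprove that theorem by asking how much the weaker pool must enlarge its block to compensate the stronger pool for moving to the default size. The answer is an explicit number $\delta$. A single evaluation of the weaker pool's marginal payoff shows that its unconstrained best response always grows by more than $\delta$ (Fact~\ref{fact}). This decides the payoff comparison, with no implicit differentiation, no auxiliary functions and no bound on the propagation time. Stability then follows from the elimination of dominated strategies. That step is classical \cite{EA80,JN90,SZ92}, and we prove the case we need by the usual logarithmic argument, as presented in \cite{YV11}. The model and the original stability conditions belong to \cite{CCXC21}, but no result of that paper is assumed.

Section 2 recalls the model and the expected rewards. Section 3 defines the evolutionary game and contains the whole proof of the main theorem, Theorem~\ref{main}. Section 4 evaluates the threshold on examples and concludes. Theorems~\ref{high} and~\ref{low} cover the two other parameter ranges of \cite{CCXC21}. They are not used for the main theorem, and their short proofs are in the Appendix.

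\section{System Model and Expected Rewards}

There are two pools, with relative computing powers $0<h_1\leq\frac12\leq h_2$, where $h_1+h_2=1$. Pool $i$ mines at rate $\lambda_i=h_i/T$, where $T>0$ is the mean block interval. It chooses a block size $B_i\in[0,\bar B]$, where $\bar B>0$ is the default size. Its finishing time is the propagation time $\rho B_i$ plus an independent exponential time of rate $\lambda_i$. The first pool to finish receives $R+\alpha B_i$. Here $\rho,\alpha>0$ and $R\geq0$. As in \cite{CCXC21}, only profiles with $B_1\leq B_2$ are admitted, and Nash equilibria refer to deviations among such profiles.

Pool 2 wins exactly when pool 1 has not finished by time $\rho B_2$ and then loses the memoryless race that starts at that time. This has probability $h_2e^{\lambda_1\rho(B_1-B_2)}$, so the expected rewards are
\[
U_1=(R+\alpha B_1)\bigl[1-h_2e^{\lambda_1\rho(B_1-B_2)}\bigr],\qquad
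U_2=(R+\alpha B_2)\,h_2e^{\lambda_1\rho(B_1-B_2)}.
\]
We measure sizes on the increasing affine scale
\[
s(B)=\lambda_1\rho\Bigl(\frac R\alpha+B\Bigr),\qquad\mbox{and put}\quad r=s(0),\quad b=s(\bar B).
\]
With $u=s(B_1)$ and $v=s(B_2)$, the rewards in units of $\alpha/(\lambda_1\rho)$ are
\begin{equation}\label{V}
V_1(u,v)=u\,(1-h_2e^{u-v}),\qquad V_2(u,v)=v\,h_2e^{u-v}.
\end{equation}
The change of monetary unit only rescales time in the dynamics below.

\section{Evolutionary Game on Block Size}

We first show that three signs determine the outcome of the dynamics. We then compute these signs for the rewards (\ref{V}).

\subsection{Stability Analysis}

Each pool either follows the default size or does not. Let $x_i$ be the probability that pool $i$ does not follow, and write the payoffs as in Table~\ref{matrix}. The profile in which only pool 1 follows violates $B_1\leq B_2$. It contributes zero to the expected payoffs in \cite{CCXC21}, and we keep this convention.

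\begin{table}
\centering
\caption{Payoffs of the two pools.}\label{matrix}
\renewcommand\arraystretch{1.4}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcc}
\hline
 & Pool 2 does not follow & Pool 2 follows\\ \hline
Pool 1 does not follow & $(\pi_{11}^1,\pi_{11}^2)$ & $(\pi_{12}^1,\pi_{12}^2)$\\
Pool 1 follows & $(0,0)$ & $(\pi_{22}^1,\pi_{22}^2)$\\ \hline
\end{tabular}
\end{table}

In the notation of \cite{CCXC21}, put
\[
K=\pi_{12}^1-\pi_{22}^1,\qquad L=\pi_{11}^1,\qquad M=\pi_{22}^2,\qquad N=\pi_{11}^2-\pi_{12}^2 .
\]
The replicator dynamics on $[0,1]^2$ is $\dot x_i=x_i(1-x_i)\Delta_i$, where
\[
\Delta_1=Lx_2+K(1-x_2),\qquad \Delta_2=Nx_1-M(1-x_1)
\]
are the expected gains from not following. The common zero of $\Delta_1$ and $\Delta_2$, when it is defined, is denoted by $(x_1^*,x_2^*)$. An \emph{ESS} means a locally asymptotically stable fixed point of this system, that is, an evolutionary equilibrium in the sense of Friedman \cite{FD98}.

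\begin{lemma}\label{dyn}
Let $K,L>0$. The only ESS is $(1,0)$ if $N<0$, and $(1,1)$ if $N>0$. In both cases it attracts all of $(0,1)^2$. If $N=0$, there is no ESS.
\end{lemma}

\begin{proof}
A coordinate that starts at $0$ or $1$ stays there, and otherwise
\[
\frac{d}{dt}\ln\frac{x_i}{1-x_i}=\Delta_i .
\]
Since $\Delta_1\geq\min\{K,L\}>0$, the coordinate $x_1$ tends monotonically to $1$ whenever $x_1(0)>0$. So every ESS lies on the edge $x_1=1$. If $N=0$, this edge consists of fixed points, and none of them attracts a neighborhood.

If $N\neq0$, then $\Delta_2/N\geq\frac12$ on a strip along that edge. Every trajectory with $x_1(0)>0$ enters the strip and stays in it. There $x_2$ tends monotonically to $0$ if $N<0$ and to $1$ if $N>0$, unless it sits at the opposite endpoint. As both coordinates approach the stated corner monotonically, that corner is an ESS. It attracts the dense set $(0,1)^2$, so there is no other.\qed
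\end{proof}

\subsection{Equilibria of the Two Mining Pools}

We read the formulas (\ref{V}) for all real $u,v$ in order to define unconstrained optima. As a function of $v$, the reward $V_2$ is a positive multiple of $ve^{-v}$. It strictly increases up to $v=1$ and strictly decreases afterwards. The peak corresponds to the size
\[
B_2^*=\frac1{\lambda_1\rho}-\frac R\alpha,\qquad s(B_2^*)=1 .
\]
The marginal payoff of pool 1 is
\begin{equation}\label{D}
D(u,v)=\frac{\partial V_1}{\partial u}=1-h_2(1+u)e^{u-v}.
\end{equation}

\begin{lemma}\label{sign}
For each $v$, the function $D(\cdot,v)$ has a unique zero $\gamma(v)$, and $D(u,v)$ has the sign of $\gamma(v)-u$. Moreover, $0<\gamma(1)\leq1$, and $\gamma(v)<v$ for $v>1$.
\end{lemma}

\begin{proof}
The product $(1+u)e^u$ is negative for $u<-1$ and strictly increases from $0$ to $\infty$ on $[-1,\infty)$. This proves the first sentence. The bounds follow from $D(0,1)=1-h_2/e>0$ and $D(v,v)=1-h_2(1+v)\leq(1-v)/2$ for $v\geq1$.\qed
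\end{proof}

Let $\widehat B_1^*$ and $\widetilde B_1^*$ be the unconstrained, possibly negative, best responses of pool 1 to $B_2^*$ and $\bar B$. On our scale they are
\[
\hat u=s(\widehat B_1^*)=\gamma(1),\qquad \tilde u=s(\widetilde B_1^*)=\gamma(b).
\]
There are three ranges for $B_2^*$, and we number the corresponding theorems as in \cite{CCXC21}. The first needs no dynamics and is proved in Appendix A.

\begin{theorem}\label{high}
Suppose $B_2^*\geq\bar B$, and let $B_1^\circ$ be the point of $[0,\bar B]$ nearest to $\widetilde B_1^*$. Then $(B_1^\circ,\bar B)$ is a strict Nash equilibrium among profiles with $B_1\leq B_2$.
\end{theorem}

The main range is $0\leq B_2^*<\bar B$, that is, $r\leq1<b$. In the game of \cite{CCXC21}, not following means the size $B_2^*$ for pool 2. For pool 1 it means the best response to the size of pool 2, replaced by the empty block if that response is negative. Thus, with $\hat a=\max\{r,\hat u\}$ and $\tilde a=\max\{r,\tilde u\}$, the entries of Table~\ref{matrix} are
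\begin{equation}\label{pi}
\pi_{11}^i=V_i(\hat a,1),\qquad \pi_{12}^i=V_i(\tilde a,b),\qquad \pi_{22}^i=V_i(b,b).
\end{equation}

\begin{theorem}\label{main}
Consider the two-pool game with $0\leq B_2^*<\bar B$, and let
\[
\Theta=\lambda_1\rho\Bigl(\frac R\alpha+\bar B\Bigr)\,e^{\lambda_1\rho(\widetilde B_1^*-\bar B-\frac R\alpha)+1}.
\]
\begin{itemize}
\item If $\Theta>1$, then $(1,0)$ is the only ESS. This case holds whenever $\widehat B_1^*\geq0$.
\item If $\Theta<1$, then $(1,1)$ is the only ESS. This case holds whenever $\widetilde B_1^*\leq0$.
\item If $\Theta=1$, then there is no ESS.
\end{itemize}
In particular, $(0,0)$ and $(x_1^*,x_2^*)$ are never ESSs. When $\Theta\neq1$, every trajectory starting in $(0,1)^2$ converges to the ESS.
\end{theorem}

This contains all of \cite[Theorem 2]{CCXC21}. That theorem excludes $(0,0)$ and $(x_1^*,x_2^*)$, gives $(1,0)$ for $0\leq\widehat B_1^*<\widetilde B_1^*<\bar B$, gives $(1,1)$ for $\widehat B_1^*<\widetilde B_1^*<0$, and uses the tests $\Theta>1$ and $\Theta<1$ for $\widehat B_1^*<0<\widetilde B_1^*<\bar B$.

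\begin{proof}
By Lemma~\ref{sign} and $r\leq1<b$, we have $0<\hat a\leq1$ and $\tilde u\leq\tilde a<b$. The first gives $L=\hat a(1-h_2e^{\hat a-1})>0$. The second gives $K=V_1(\tilde a,b)-V_1(b,b)>0$, because $D(\cdot,b)<0$ to the right of $\tilde u$. So Lemma~\ref{dyn} applies, and it remains to find the sign of $N$.

Put $\delta=b-1-\ln b$, so that $0<\delta<b-1$. Taking logarithms in (\ref{pi}) and in the definition of $\Theta$ gives
\begin{equation}\label{logs}
\ln\frac{\pi_{12}^2}{\pi_{11}^2}=\tilde a-\hat a-\delta,\qquad\quad \ln\Theta=\tilde u-r-\delta .
\end{equation}

\begin{fact}\label{fact}
$\tilde u>\hat u+\delta$.
\end{fact}

\noindent To see this, substitute $u=\hat u+\delta$ and $v=b$ in (\ref{D}). Since $e^{\delta-b}=e^{-1}/b$ and $h_2e^{\hat u-1}=1/(1+\hat u)$, we get
\[
D(\hat u+\delta,\,b)=1-\frac{(1+\delta)+\hat u}{b+b\hat u}.
\]
This is positive because $1+\delta<b$ and $0<\hat u<b\hat u$, so Lemma~\ref{sign} gives the fact.

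If $\widehat B_1^*\geq0$, then $\hat a=\hat u\geq r$, and Fact~\ref{fact} makes both quantities in (\ref{logs}) positive. If $\widehat B_1^*<0$, then $\hat a=r$, and the first quantity equals $\max\{-\delta,\ln\Theta\}$, which has the sign of $\ln\Theta$. In either case $-N=\pi_{12}^2-\pi_{11}^2$ has the sign of $\ln\Theta$. Finally, $\widetilde B_1^*\leq0$ means $\tilde u\leq r$, so that $\ln\Theta\leq-\delta<0$. Lemma~\ref{dyn} now gives every assertion.\qed
\end{proof}

\noindent{\bf Remark 1:}
In \cite{CCXC21} an ESS is recognized by the conditions $\det J>0$ and $\operatorname{tr}J<0$ on the Jacobian. The conclusions hold under this test too. At $(1,0)$, $(1,1)$ and $(0,0)$, the Jacobian is $\operatorname{diag}(-K,N)$, $\operatorname{diag}(-L,-N)$ and $\operatorname{diag}(K,-M)$, respectively. At $(x_1^*,x_2^*)$ its diagonal is zero. In fact $(x_1^*,x_2^*)$ never lies in $[0,1]^2$, where $\Delta_1>0$.

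\medskip
\noindent{\bf Remark 2:}
The role of Fact~\ref{fact} is played in \cite[Appendix C]{CCXC21} by the monotonicity of $v\mapsto V_2(\gamma(v),v)$, which is derived there using $\rho B_2\leq T$. That route needs some bound on the size. Indeed, with $w=1+\gamma(v)$, the function equals $1+(\ln(h_2w)-1)/w$, which approaches $1$ from above as $v\to\infty$. Fact~\ref{fact} compares only the two sizes that occur in the game, and it holds for every $b>1$.

\medskip
Substituting $r+\delta$ in place of $\hat u+\delta$ removes the implicit quantity $\widetilde B_1^*$ from the threshold.

\begin{corollary}\label{explicit}
Suppose $0\leq B_2^*<\bar B$, and let $\Gamma=h_2e^{r-1}(r+b-\ln b)/b$. The evolutionarily stable block sizes are $(\widetilde B_1^*,\bar B)$ if $\Gamma<1$, and $(0,B_2^*)$ if $\Gamma>1$.
\end{corollary}

\begin{proof}
By (\ref{logs}) and Lemma~\ref{sign}, $\ln\Theta$ has the sign of $D(r+\delta,b)=1-\Gamma$. By Theorem~\ref{main}, $\Theta>1$ forces $\widetilde B_1^*>0$ and $\Theta<1$ forces $\widehat B_1^*<0$. The sizes are then read from (\ref{pi}).\qed
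\end{proof}

In the last range, $B_2^*<0$, both blocks are empty when neither pool follows. Thus $\pi_{11}^i=V_i(r,r)$, and the other entries in (\ref{pi}) are unchanged. The following statement is proved in Appendix B.

\begin{theorem}\label{low}
Suppose $B_2^*<0$. Then $\widetilde B_1^*<\bar B$, and the sizes $(0,0)$ form a strict Nash equilibrium among profiles with $B_1\leq B_2$. If also $\widetilde B_1^*>0$, the evolutionarily stable block sizes are
\begin{itemize}
\item $(0,0)$, if $R>(R+\alpha\bar B)\,e^{\lambda_1\rho(\widetilde B_1^*-\bar B)}$;
\item $(\widetilde B_1^*,\bar B)$, if $R<(R+\alpha\bar B)\,e^{\lambda_1\rho(\widetilde B_1^*-\bar B)}$.
\end{itemize}
\end{theorem}

In particular, the further case $\widetilde B_1^*\geq\bar B$ listed in \cite[Theorem 3]{CCXC21} does not occur.

\section{Numerical Examples and Conclusions}

\subsection{Numerical Examples}

Table~\ref{numbers} applies Corollary~\ref{explicit} to the parameters of \cite[Section 4]{CCXC21}, with $R=6.25$ BTC, $T=600$ s and $1$ MB $=10^6$ bytes. The first three rows are the first experiment there. The last row is the second experiment, for which we take $\bar B=2$ MB. All rows satisfy $r\leq1<b$.

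\begin{table}
\centering
\caption{The threshold $\Gamma$, rounded to two decimals, and the resulting ESS.}\label{numbers}
\renewcommand\arraystretch{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccccccc}
\hline
$h_1$ & $\alpha$ & $\rho$ & $\bar B$ & $r$ & $b$ & $\Gamma$ & ESS\\ \hline
0.30 & $10^{-6}$ & $2.9\times10^{-4}$ & 1 MB & 0.90625 & 1.05125 & 1.16 & $(1,1)$\\
0.30 & $10^{-6}$ & $2.9\times10^{-4}$ & 2 MB & 0.90625 & 1.19625 & 1.02 & $(1,1)$\\
0.30 & $10^{-6}$ & $2.9\times10^{-4}$ & 3 MB & 0.90625 & 1.34125 & 0.93 & $(1,0)$\\
0.24 & $0.8\times10^{-6}$ & $3\times10^{-4}$ & 2 MB & 0.9375 & 1.1775 & 1.18 & $(1,1)$\\ \hline
\end{tabular}
\end{table}

The last two rows agree with the simulations reported in \cite{CCXC21}. For the first two rows, that paper reports convergence to $(1,0)$, although its own theorem gives $(1,1)$. Its value $\widetilde B_1^*=-6.43\times10^5$ for the first row is negative, and its value $\widetilde B_1^*=6.95\times10^3$ for the second gives $\Theta\approx0.98$.

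\subsection{Conclusion}

For two pools with $0\leq B_2^*<\bar B$, the game of \cite{CCXC21} is settled by two observations. Not following is strictly dominant for the weaker pool. The stronger pool then prefers the default size exactly when this enlarges its rival's block by more than $\delta=b-1-\ln b$ on the scale $s$. The unconstrained response always grows by more than $\delta$. Hence the stronger pool can settle below the default only when the weaker pool's response to $B_2^*$ is an empty block.

\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{high}}
\begin{proof}
Here $b\leq1$, so $V_2(u,\cdot)$ strictly increases on $[r,b]$, and $b$ is the unique best response of pool 2. By Lemma~\ref{sign}, $V_1(\cdot,b)$ strictly increases up to $\tilde u$ and strictly decreases afterwards. Its unique maximizer on $[r,b]$ is therefore the point nearest to $\tilde u$.\qed
\end{proof}

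\subsection*{B. Proof of Theorem \ref{low}}
\begin{proof}
Here $1<r<b$, so Lemma~\ref{sign} gives $\tilde u<b$ and $\gamma(r)<r$. Both $V_1(\cdot,r)$ and $V_2(r,\cdot)$ therefore strictly decrease on $[r,b]$, and the empty blocks form a strict Nash equilibrium.

Now let $\widetilde B_1^*>0$, so that $\tilde a=\tilde u$. Then $L=h_1r>0$ and $K=V_1(\tilde u,b)-V_1(b,b)>0$. Also $N=h_2(r-be^{\tilde u-b})$ is a positive multiple of $R-(R+\alpha\bar B)e^{\lambda_1\rho(\widetilde B_1^*-\bar B)}$. By Lemma~\ref{dyn}, the ESS is the state $(1,1)$, with sizes $(0,0)$, if $N>0$. It is the state $(1,0)$, with sizes $(\widetilde B_1^*,\bar B)$, if $N<0$.\qed
\end{proof}

\end{document}
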